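# Sharp relations between the RIP and the preconditioned RIP in null space tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding algorithms with null space tuning are analyzed through three restricted isometry constants: $\delta_s$ of the measurement matrix, $\gamma_s$ of its canonical Parseval frame, and $\theta_s$ of its canonical dual. Row operations change $\delta_s$ and $\theta_s$, but not $\gamma_s$. We ask how small they can be made when only $\gamma_t$ is known. For fixed $s$ and large $t$, one preconditioner brings both down to $\max\{2\gamma_t-1,0\}+o(1)$, in any dimension. For $\sqrt t\ll s\ll t$, the answer is $\gamma_t/(2-\gamma_t)$ instead. Both values are optimal in the worst case, even if the columns may also be rescaled. We further show that over-relaxed null space tuning has the smallest worst-case contraction factor of all linear steps when $s\gg\sqrt t$, and that this fails when $s\ll\sqrt t$.

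## I. Introduction

In the multiple measurement vector model, a matrix $X\in\mathbb C^{N\times L}$ with few nonzero rows is observed through
$$Y=\Phi X+E,\tag{1}$$
where $\Phi\in\mathbb C^{M\times N}$ has rank $M$ and $E$ is noise. Null space tuning (NST) algorithms [2] alternate thresholding with a projection onto the feasible set. Han, Li and Lu [1] extended them to (1). Their error bound involves three constants of the restricted isometry property (RIP):
$$\delta_s(\Phi),\qquad \gamma_s=\delta_s\big((\Phi\Phi^*)^{-1/2}\Phi\big),\qquad \theta_s=\delta_s\big((\Phi\Phi^*)^{-1}\Phi\big).\tag{2}$$
The first two govern the rate of convergence, and the third enters the noise term.

These constants are treated separately in [1]. However, passing to $(B\Phi,BY)$ with $B$ invertible preserves both the noiseless problem and $\gamma_s$, while it changes the other two. Given $\gamma_t$, how small can $\delta_s$ and $\theta_s$ be made? Is the whitening built into NST the best choice?

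Earlier work follows two lines. The first designs preconditioners or back-projections for a given matrix [3]–[6]. The second asks which subspaces are null spaces of good matrices. Cahill, Chen and Wang [7] showed that a matrix with the null space property need not share its null space with an RIP matrix. The closest positive result is due to Saunderson, Chandrasekaran, Parrilo and Willsky [8]. In our notation, if $\gamma_1<1/2$, then $\ker\Phi$ is annihilated by a matrix with unit-norm columns, and $1/2$ cannot be increased. At higher orders, the only general bound known to us is $\delta_s\le\gamma_s/(2-\gamma_s)$, obtained by whitening and scaling.

This report determines two regimes exactly. Let $\eta_s$ be the best value of $\max\{\delta_s,\theta_s\}$ after preconditioning, and let $\beta_s$ be the best contraction factor of a linear step (Definition 2). Fix $\gamma\in(0,1)$. Over all matrices with $N\ge t$ and $\gamma_t\le\gamma$, the worst cases as $t\to\infty$ are as follows.

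| Order | Worst $\eta_s$ | Worst $\beta_s$ |
|---|---|---|
| $2\le s\ll(\log t)^{1/5}$ | $(2\gamma-1)_+$ | $0$ |
| intermediate $s\ll\sqrt t$ | between the other two entries | $0$ |
| $\sqrt t\ll s\ll t$ | $\gamma/(2-\gamma)$ | $\gamma/(2-\gamma)$ |

The first row extends the threshold of [8] to every order and to the dual frame, and gives the exact loss above the threshold. Its rate of convergence is slow and is not claimed to be optimal. We do not determine $\eta_s$ in the middle row. Since $\gamma_t\ge1-M/N$, the table concerns frames of bounded redundancy, as does the convergence condition of [1].

## II. Preconditioned NST algorithm

### A. Notations

The orthogonal projector onto $\ker\Phi$ is $\mathbb P$, and $\Pi=I-\mathbb P$. The norms $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_F$ are the spectral, trace and Frobenius norms. We write $\|Z\|_1=\sum_{i,j}|Z_{ij}|$, $\|Z\|_{\max}=\max_{i,j}|Z_{ij}|$, and
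$$\|Z\|_{(s)}=\max_{|S|\le s}\|Z_{S,S}\|_2 .$$
A Hermitian matrix splits into positive and negative parts as $Z=Z_+-Z_-$. The pseudoinverse is $Z^\dagger$. The letter $C$ denotes absolute constants. Finally,
$$\mathcal G=\{G:\Pi\preceq G\preceq3\Pi\}.$$

> **Algorithm 1** Balanced preconditioning
>
> **Input:** $\Phi$, $s$;
> **Output:** $B$;
> 1. Minimize $\|R\|_2+s\|F\|_{\max}$ over $G\in\mathcal G$ and Hermitian $R,F$ with $G+R+F=I$;
> 2. Convert $G$ into $\widetilde G$ by the construction of Lemma 8;
> 3. Return $B=\big((\Phi^\dagger)^*\widetilde G\,\Phi^\dagger\big)^{1/2}$.

### B. Algorithm framework

The Gram matrices of the frames $B\Phi$, with $B$ invertible, are exactly the positive semidefinite matrices with null space $\ker\Phi$. Step 3 recovers $B$ from such a matrix. Step 1 is a semidefinite program of polynomial size, whose value bounds $\|I-G\|_{(s)}$. Step 2 transfers this bound to the dual frame.

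We also consider replacing the NST step by a general linear step
$$X^k=W^{k-1}+\Psi(Y-\Phi W^{k-1}),$$
where $W^{k-1}$ is the current sparse estimate. NST itself is the case $\Psi=\Phi^\dagger$. Without noise,
$$X^k-X=(I-\Psi\Phi)(W^{k-1}-X),$$
so $\|I-\Psi\Phi\|_{(s)}$ takes the place of $\gamma_s$ in the analysis of thresholding. This is the restricted biorthogonality constant of [5].

### C. Isometry analysis

**Definition 1** [1], [2]. The constants in (2) are
$$\delta_s=\|I-\Phi^*\Phi\|_{(s)},\qquad\gamma_s=\|\mathbb P\|_{(s)},\qquad\theta_s=\|I-(\Phi^*\Phi)^\dagger\|_{(s)}.$$
Equivalently, $\gamma_s$ is the least number such that
$$\|v_T\|_2^2\le\gamma_s\|v\|_2^2\qquad\text{for all }v\in\ker\Phi,\ |T|\le s.\tag{3}$$

**Definition 2.** With $B$ ranging over invertible matrices and $\Psi$ over all $N\times M$ matrices, let
$$\eta_s(\Phi)=\inf_B\max\{\delta_s(B\Phi),\theta_s(B\Phi)\},\qquad\beta_s(\Phi)=\inf_\Psi\|I-\Psi\Phi\|_{(s)}.$$
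Note that $\beta_s(\Phi)\le\min\{\delta_s(B\Phi),\theta_s(B\Phi)\}$ for every $B$.

We bound the program in Step 1 by duality. The first lemma answers one dual test matrix at a time.

**Lemma 3.** *Let $1/2\le g\le1$. For every Hermitian $Z$ there is $G\in\mathcal G$ with*
$$\operatorname{tr}((I-G)Z)\le(2g-1)\|Z\|_*+\frac2g\operatorname{tr}((\mathbb P-gI)Z_+).$$

*Proof.* Let $H$ be the orthogonal projector onto the range of $Z_+$. Put
$$h(x)=\min\{3,\,2g/(1-x)\},\qquad G=h(\Pi H\Pi)\,\Pi,$$
with $h(1)=3$. Since $1\le h\le3$ on $[0,1]$, we have $G\in\mathcal G$.

The bound $(1-x)h(x)\le2g$ gives
$$\|(I-H)G(I-H)\|_2=\|G^{1/2}(\Pi-\Pi H\Pi)G^{1/2}\|_2\le2g.$$
Hence
$$\operatorname{tr}((G-I)Z_-)\le(2g-1)\operatorname{tr}Z_-.\tag{4}$$

Next, $H(\Pi H\Pi)^j\Pi H=(H\Pi H)^{j+1}$ for every $j\ge0$. Thus $HGH=\psi(H\Pi H)$ with $\psi(x)=xh(x)$. The tangent to the convex function $2gx/(1-x)$ at $x=1-g$ is
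$$\tau(x)=2(1-g)+\frac2g(x-1+g).$$
Since $\tau(0)\le0$ and $\tau(1)=4-2g\le3$, we also have $\tau(x)\le3x$ on $[0,1]$. Therefore $\psi\ge\tau$ on $[0,1]$, and
$$\operatorname{tr}(GZ_+)\ge2(1-g)\operatorname{tr}Z_+-\frac2g\operatorname{tr}((\mathbb P-gI)Z_+).$$
Subtracting this from $\operatorname{tr}Z_+$ and adding (4) proves the lemma. ∎

The positive part of a sparse matrix need not be sparse, so $\gamma_t$ does not bound the last term of Lemma 3 directly. We approximate $Z_+$ by a sum of rank-one matrices built from sparse vectors. Polynomial approximation of the inverse of a sparse matrix is classical [9]. Here it is applied at each scale separately, after removing the rows that are too large for that scale.

**Lemma 4.** *Let $2\le t\le N$, $\gamma_t\le g\le1$, and $\epsilon=(\log t)^{-1/5}\le1/2$. If $Z$ is Hermitian with at most $\epsilon^{-2}$ nonzero entries per column, then*
$$\operatorname{tr}((\mathbb P-gI)Z_+)\le7\epsilon\|Z\|_1.$$

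*Proof.* Assume $\|Z\|_1=1$, so that $\|Z\|_*\le1$. Put $d_i=\sum_j|Z_{ij}|$ and $\Delta=\mathbb P-gI$. Then $\|\Delta\|_2\le1$, and $x^*\Delta x\le0$ for every $t$-sparse $x$.

Let $\phi=\arcsin\epsilon\le\pi\epsilon/3$ and $\zeta=e^{\mathrm i\phi}$. For $\lambda>0$ define
$$f_\lambda(x)=\frac{x}{x-\lambda\zeta}.$$
For real $x$ we have $|f_\lambda(x)|\le1/\epsilon$. Direct integration gives
$$\frac\epsilon\pi\int_0^\infty|f_\lambda(x)|^2\,d\lambda=x_+-\frac\phi\pi x.\tag{5}$$

Form $Z_\lambda$ by setting to zero the rows and columns of $Z$ with $d_i>\lambda/\epsilon^2$, and let $n_\lambda$ be the number of these indices. Then
$$\|Z_\lambda\|_2\le\frac\lambda{\epsilon^2},\qquad\operatorname{rank}(Z-Z_\lambda)\le2n_\lambda,\qquad\int_0^\infty n_\lambda\,d\lambda=\epsilon^2.$$
By the resolvent identity, $f_\lambda(Z)-f_\lambda(Z_\lambda)$ has rank at most $2n_\lambda$. Hence $|f_\lambda|^2(Z)-|f_\lambda|^2(Z_\lambda)$ has rank at most $4n_\lambda$, and its spectral norm is at most $\epsilon^{-2}$. In view of (5), the matrix
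$$A=\frac\epsilon\pi\int_0^\infty|f_\lambda|^2(Z_\lambda)\,d\lambda$$
satisfies
$$\|A-Z_+\|_*\le\frac\epsilon3+\frac{4\epsilon}\pi\le2\epsilon,\qquad\operatorname{tr}A\le2.\tag{6}$$

Let $k=\lceil\epsilon^{-4}\rceil$, and let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$. Write $\epsilon^2\zeta=\cos(u+\mathrm iv)$. Comparing imaginary parts gives $|\sinh v|\ge\epsilon^3$, so
$$|\mathcal T_k(\epsilon^2\zeta)|\ge|\sinh kv|\ge k\epsilon^3\ge1/\epsilon.$$
The function
$$q_\lambda(x)=f_\lambda(x)\left(1-\frac{\mathcal T_k(\epsilon^2x/\lambda)}{\mathcal T_k(\epsilon^2\zeta)}\right)$$
is a polynomial of degree $k$, because the pole cancels. On the spectrum of $Z_\lambda$ it satisfies $|q_\lambda-f_\lambda|\le\epsilon|f_\lambda|$, and thus
$$\big||q_\lambda|^2-|f_\lambda|^2\big|\le\tfrac52\epsilon|f_\lambda|^2.$$

Each column of $q_\lambda(Z_\lambda)$ has at most $\epsilon^{-2k-2}$ nonzero entries. This number is at most $t$, since
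$$(2k+2)\log\frac1\epsilon\le\frac{2\epsilon^{-4}+4}{e\,\epsilon}\le\epsilon^{-5}.$$
Therefore $\operatorname{tr}(\Delta|q_\lambda|^2(Z_\lambda))\le0$, which implies
$$\operatorname{tr}(\Delta|f_\lambda|^2(Z_\lambda))\le\tfrac52\epsilon\operatorname{tr}|f_\lambda|^2(Z_\lambda).$$
Integrating yields $\operatorname{tr}(\Delta A)\le5\epsilon$, and (6) completes the proof. ∎

**Lemma 5.** *For $2\le t\le N$ there are $G\in\mathcal G$ and Hermitian $R,F$ with*
$$I=G+R+F,\qquad\|R\|_2\le(2\gamma_t-1)_+,\qquad\|F\|_{\max}\le34(\log t)^{-1/5}.$$

*Proof.* Put $g=\max\{\gamma_t,1/2\}$ and $\epsilon=(\log t)^{-1/5}$. If $\epsilon>1/2$, take $G=\Pi$, $R=0$ and $F=\mathbb P$.

Otherwise, let $Z$ be any Hermitian matrix with $\|Z\|_1=1$, and let $d_i=\sum_j|Z_{ij}|$. Form $Z'$ by keeping only the entries with
$$|Z_{ij}|>\epsilon^2\max\{d_i,d_j\}.$$
This matrix is Hermitian and has at most $\epsilon^{-2}$ nonzero entries per column.

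The discarded entries with $|Z_{ij}|\le\epsilon^2d_i$ form a matrix whose $i$-th row has Euclidean norm at most $\epsilon d_i$. Its trace norm is therefore at most $\epsilon$. The same argument, applied to columns, handles the other discarded entries. Hence $\|Z-Z'\|_*\le2\epsilon$.

Choose $G$ by Lemma 3 applied to $Z'$. Using Lemma 4 and $\|I-G\|_2\le2$, we obtain
$$\operatorname{tr}((I-G)Z)\le(2g-1)\|Z'\|_*+28\epsilon+4\epsilon\le(2g-1)\|Z\|_*+34\epsilon.$$
By homogeneity, every Hermitian $Z$ satisfies
$$\operatorname{tr}Z\le\max_{G\in\mathcal G}\operatorname{tr}(GZ)+(2g-1)\|Z\|_*+34\epsilon\|Z\|_1.$$
The right side is the support function of the compact convex set of all admissible sums $G+R+F$. That set therefore contains $I$. ∎

**Remark 6.** For diagonal $Z$ and $g=\max\{\gamma_1,1/2\}$, the last term in Lemma 3 is nonpositive. Separation among diagonal matrices then gives $G\in\mathcal G$ with $|G_{ii}-1|\le(2\gamma_1-1)_+$ for all $i$. This contains the sufficient condition of [8].

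We turn to the dual frame. The next lemma is the usual net argument for random projections.

**Lemma 7.** *Let $P$ be an orthogonal projector of rank $n\ge1$ on $\mathbb C^N$, and let $0\le k\le n$. There is an orthogonal projector $P'\preceq P$ of rank $k$ with*
$$\Big\|P'-\frac knP\Big\|_{(s)}\le C\sqrt{\frac{s\log(eN/s)}n}.$$

*Proof.* Choose the range of $P'$ uniformly at random inside that of $P$. For a fixed unit vector $x$, concentration on the sphere shows that $|x^*(P'-\frac knP)x|>u$ has probability at most $2e^{-nu^2/C}$.

The unit sphere on each support of size $s$ has a $1/4$-net of at most $81^s$ points. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on such a net. A union bound over at most $(81eN/s)^s$ points proves the claim. ∎

**Lemma 8.** *Let $G\in\mathcal G$ and $\ell=s\log(eN/s)$. There is a positive semidefinite $\widetilde G$ with null space $\ker\Phi$ and nonzero eigenvalues in $[1/6,6]$ such that*
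$$\max\{\|\widetilde G-G\|_{(s)},\|\widetilde G^\dagger-G\|_{(s)}\}\le C(\ell/M)^{1/7}.$$

*Proof.* Let $m=\lfloor(M/\ell)^{1/7}\rfloor$. If $m<2$, take $\widetilde G=\Pi$. Otherwise, round the nonzero eigenvalues of $G$ down to the values
$$\lambda_j=1+\frac{2(j-1)}m,\qquad1\le j\le m.$$
This changes $G$ by at most $2/m$ in norm.

Put $k=\lfloor M/m^3\rfloor\ge M/(2m^3)$. One of these $m$ eigenspaces has dimension at least $M/m$. By Lemma 7, it contains the range of a projector $P'$ of rank $(m-1)k$ with
$$\|P'\|_{(s)}\le\frac1m+C\sqrt{\frac{\ell m}M}\le\frac Cm.$$
Split the range of $P'$ into $m-1$ orthogonal pieces of dimension $k$, and assign one to each of the other eigenvalues. The resulting change lies between $-2P'$ and $2P'$. We obtain
$$G'=\sum_j\lambda_jP_j,\qquad\sum_jP_j=\Pi,\qquad\operatorname{rank}P_j\ge k,\qquad\|G'-G\|_{(s)}\le\frac Cm.$$

Apply Lemma 7 to find $P_j'\preceq P_j$ of half the rank, rounded down, and put $U_j=2P_j'-P_j$. Then $U_j^2=P_j$, and
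$$\|U_j\|_{(s)}\le\frac1k+C\sqrt{\frac\ell k}\le\frac C{m^2}.$$
Hence $J=\sum_j(\lambda_j^2-1)^{1/2}U_j$ satisfies $\|J\|_{(s)}\le C/m$ and
$$(G'+J)(G'-J)=\Pi.$$
Take $\widetilde G=G'+J$. Its pseudoinverse is $G'-J$, and its nonzero eigenvalues are among the numbers $\lambda_j\pm(\lambda_j^2-1)^{1/2}\in[1/6,6]$. ∎

**Theorem 9.** *Let $1\le s\le N$, $2\le t\le N$, and $\omega=\big(\frac sN\log\frac{eN}s\big)^{1/8}$. Every $\Phi$ of full row rank satisfies*
$$\eta_s\le(2\gamma_t-1)_++\frac{Cs}{(\log t)^{1/5}},\tag{7}$$
$$\eta_s\le\frac{\gamma_s}{2-\gamma_s}+C\omega,\qquad\beta_s\le\frac{\gamma_s}{2-\gamma_s}.\tag{8}$$
*The bounds on $\eta_s$ are met by frames $B\Phi$ with frame bounds in $[1/6,6]$. If $\gamma_t<1$, then also*
$$\beta_s\le\frac{s-1}2\sqrt{\frac{\gamma_t}{(1-\gamma_t)(t-1)}}.\tag{9}$$

*Proof.* Lemma 5 gives $G\in\mathcal G$ with
$$\|I-G\|_{(s)}\le(2\gamma_t-1)_++34s(\log t)^{-1/5}.$$
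For (8), use instead $G=\frac2{2-\gamma_s}\Pi\in\mathcal G$. The principal submatrices of $\Pi$ of order $s$ have spectrum in $[1-\gamma_s,1]$. Thus $\|I-G\|_{(s)}\le\gamma_s/(2-\gamma_s)$, and $\Psi=\frac2{2-\gamma_s}\Phi^\dagger$ gives the bound on $\beta_s$.

Let $\gamma$ stand for $\gamma_t$ in the first case and $\gamma_s$ in the second. We have $M=\operatorname{tr}\Pi\ge(1-\gamma)N$. If $1-\gamma\ge\omega$, then $(\ell/M)^{1/7}\le\omega$, and Lemma 8 bounds both $\delta_s$ and $\theta_s$ at an additional cost $C\omega$. If $1-\gamma<\omega$, take $\widetilde G=\Pi$. Then
$$\delta_s=\theta_s\le1\le2\gamma-1+2\omega\le\frac\gamma{2-\gamma}+2\omega.$$
Since $N\ge t$, we have $\omega\le Cs(\log t)^{-1/5}$. This proves (7) and (8).

For (9) we use a standard duality argument, as in [6]. Let $v\in\ker\Phi$ and $|S|<t$. Form $T$ by adding to $S$ the indices of the $t-|S|$ largest remaining entries of $v$. By [10, Theorem 2.5], deleting the $k$ largest entries of a vector $x$ leaves Euclidean norm at most $\|x\|_1/(2\sqrt k)$. Together with (3), this gives
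$$\|v_S\|_2\le\sqrt{\frac{\gamma_t}{1-\gamma_t}}\,\|v_{T^c}\|_2\le\frac12\sqrt{\frac{\gamma_t}{(1-\gamma_t)(t-|S|)}}\,\|v_{S^c}\|_1.\tag{10}$$
Take $S=\{i\}$, and call the last coefficient $\nu$. By the Hahn–Banach theorem, there are numbers $|F_{ij}|\le\nu$ such that $v_i=\sum_{j\ne i}F_{ij}v_j$ on $\ker\Phi$. Set $F_{ii}=0$. Then $I-F$ vanishes on $\ker\Phi$, so it equals $\Psi\Phi$ for some $\Psi$. Finally, $\|F\|_{(s)}\le(s-1)\nu$. ∎

Consequently, suppose that no null vector has more than half of its energy on $t$ coordinates, with $t$ large in terms of $s$. Then $\Phi$ is row equivalent to a frame that is nearly isometric on $s$-sparse vectors, and whose canonical dual is as well.

Whitening alone cannot achieve this. Let $\ker\Phi$ be spanned by a unit vector with two entries $\sqrt{\gamma/2}$ and all other entries equal. Then $\gamma_t=\gamma+O(t/N)$, but the first two whitened columns have coherence $\gamma/(2-\gamma)$.

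## III. EXAMPLES

Two families of matrices show that the main terms of Theorem 9 cannot be lowered. In both, $\gamma_t$ is controlled for $t$ proportional to $N$. Throughout this section, $D$ is an arbitrary invertible diagonal matrix. The coherence $\mu$ of a matrix is the largest modulus of an inner product between two distinct normalized columns.

**Theorem 10.** *Let $1/2<\gamma<1$ and $\epsilon>0$. There is $\sigma>0$ such that, for every even $n$, some $\Phi\in\mathbb C^{2n\times4n}$ has $\gamma_t\le\gamma+\epsilon$ for all $t\le\sigma N$, while*
$$\min\{\mu(B\Phi D),\ \delta_2(B\Phi D),\ \theta_2(B\Phi D)\}\ge2\gamma-1$$
*for every invertible $B$ and every $D$.*

*Proof.* Put $c=\sqrt{\gamma/(1-\gamma)}$ and $u_\pm=(1,\pm1)^{\mathsf T}$. Let $A$ be the symmetric $2\times2$ matrix with $Au_\pm=c^{\pm1}u_\pm$. For small $\sigma$, Lemma 7 provides an $n\times n$ reflection $U=2P'-I$ with $\|U\|_{(t)}\le\epsilon$ for $t\le\sigma N$. Define
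$$\Phi=[\,I_{2n},\ U\otimes A\,].$$
The diagonal blocks of $\mathbb P$ are
$$I\otimes A^2(I+A^2)^{-1}\quad\text{and}\quad I\otimes(I+A^2)^{-1},$$
and both have norm $\gamma$. The off-diagonal blocks equal $-U\otimes A(I+A^2)^{-1}$. Hence $\gamma_t\le\gamma+\epsilon$.

Let $\mu=\mu(B\Phi)$, which is unaffected by $D$. The Gram matrix $\Gamma$ of any two columns of $B\Phi$ satisfies $2|\Gamma_{12}|\le\mu\operatorname{tr}\Gamma$. Therefore
$$(1-\mu)\,u_\mp^*\Gamma u_\mp\le(1+\mu)\,u_\pm^*\Gamma u_\pm.\tag{11}$$
Let $H_j$ be the $2\times2$ diagonal blocks of $B^*B$, and let $H_j'$ be those of $(U\otimes I)^*B^*B(U\otimes I)$. Since $U$ is unitary, $\sum_jH_j=\sum_jH_j'$. Put
$$h_\pm=\sum_ju_\pm^*H_ju_\pm>0.$$
Summing (11) over $\Gamma=H_j$, and then over $\Gamma=AH_j'A$, gives
$$(1-\mu)h_-\le(1+\mu)h_+,\qquad(1-\mu)c^2h_+\le(1+\mu)c^{-2}h_-.$$
Multiplying these yields $(1-\mu)c^2\le1+\mu$, that is, $\mu\ge2\gamma-1$.

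Every matrix with nonzero columns has $\delta_2\ge\mu$. Indeed, if $\delta_2<1$, each Gram matrix of two columns satisfies
$$1-\frac{|\Gamma_{12}|^2}{\Gamma_{11}\Gamma_{22}}\ge\frac{4\det\Gamma}{(\operatorname{tr}\Gamma)^2}\ge1-\delta_2^2.$$
The bound on $\theta_2$ follows because the canonical dual of $B\Phi D$ has the form $B'\Phi D$. ∎

The second family has a tensor product as its null space. Indyk and Szarek [11] used tensor products to construct subspaces whose vectors are well spread, and the first part of the proof follows that idea. The second part shows that the same structure obstructs every linear step.

**Theorem 11.** *Let $0<\gamma<1$ and $\epsilon>0$. There is $\sigma>0$ such that, for every large $n$, some $\Phi$ with $N=n^2$ columns has $\gamma_t\le\gamma+\epsilon$ for all $t\le\sigma N$, while for every $D$*
$$\beta_{2n}(\Phi D)\ge\frac\gamma{2-\gamma}-\epsilon.\tag{12}$$
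*Moreover, $\beta_s(\Phi D)\ge\frac s{8n}\beta_{2n}(\Phi D)$ for $2\le s\le2n$.*

*Proof.* Put $a=\gamma/(2-\gamma)$ and $b=\gamma/2$. Then
$$(1-a)(1-b)=1-\gamma,\qquad a(1-b)=b.$$
Fix a small $\xi>0$. By Lemma 7, there is $\sigma_0>0$ such that, for large $n$ and $r=\lfloor\sigma_0n\rfloor$, some orthogonal projectors $P_1,P_2$ on $\mathbb C^n$ satisfy
$$\|P_1-aI\|_{(r)}\le\xi,\qquad\|P_2-bI\|_{(r)}\le\xi.$$
Choose $\Phi$ with $\mathbb P=P_1\otimes P_2$.

View a null vector as an $n\times n$ array. Its columns lie in the range of $P_1$, and its rows lie in the range of $P_2$. Let $|T|\le r^2$. At most $r$ rows meet $T$ in more than $r$ places. Applying (3) to each column shows that these rows carry at most a fraction $a+\xi$ of the total energy. Every other row has at most a fraction $b+\xi$ of its energy in $T$. Hence
$$1-\gamma_{r^2}\ge(1-a-\xi)(1-b-\xi)\ge1-\gamma-2\xi.$$

For the lower bound, factor the projector as
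$$\mathbb P=UV,\qquad U=I\otimes P_2,\qquad V=P_1\otimes I-aI\otimes(I-P_2).$$
Both factors are Hermitian. Their columns with index $(i,j)$ are supported on the union of row $i$ and column $j$ of the array, which has fewer than $2n$ entries. Up to $O(\xi)$, the diagonal entries of $\mathbb P$, $U^2$ and $V^2$ are, respectively,
$$ab,\qquad b,\qquad a-a^2(1-b)=b.$$

Put $J=D^{-1}$ and $\Delta=I-\Psi\Phi D$, with $\Psi$ arbitrary. Since $\Delta J\mathbb P=J\mathbb P$, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}(J\mathbb PJ^*)=\sum_{k=1}^N(JVe_k)^*\Delta(JUe_k)\le\|\Delta\|_{(2n)}\|JU\|_F\|JV\|_F.$$
The left side equals $(ab+O(\xi))\|J\|_F^2$, and $\|JU\|_F\|JV\|_F=(b+O(\xi))\|J\|_F^2$. Taking $\xi$ small proves (12).

Finally, a set of size $2n$ splits into at most $8n/s$ parts of size at most $s/2$. Each block of $\Delta$ between two parts has norm at most $\|\Delta\|_{(s)}$. Thus $\|\Delta\|_{(2n)}\le(8n/s)\|\Delta\|_{(s)}$. ∎

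Theorems 9–11 establish the table in Section I. For the lower bounds, apply the examples with $\gamma-\epsilon$ in place of $\gamma$ and with $N$ of order $t/\sigma$, and then let $\epsilon\to0$. The last assertion of Theorem 11 also shows that the order $s/\sqrt t$ in (9) is exact.

The examples also widen the gap found in [7]. By (10), both families have the null space property at an order proportional to $N$, so $\ell_1$ minimization recovers every vector of that sparsity. Yet for $\gamma$ near one, the first family has coherence near one after all invertible row operations and column scalings. The second admits no linear step with contraction factor much below one at order $2\sqrt N$.

It remains open whether the error term in (7) can be replaced by one of order $s/\sqrt t$. By Theorem 11, no smaller order is possible.
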